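# Fixed-Order Spectrum Sensing with Beta Yields: A Cognitive Operator's Exact Worst-Case Gain from Stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duan, Huang and Shou studied a cognitive operator that senses a preset amount of spectrum, finds a random fraction $\alpha$ of it idle, and then leases and sets a price. We determine how far their equilibrium profit can be improved, in the worst case, when the operator scans the band in a fixed order and may stop at any point. The operator knows only what their model specifies: each initial segment of the scan has an idle fraction distributed as $\alpha$. The dependence across frequencies is arbitrary. For a class of yield distributions that contains every Beta distribution, we give a two-threshold stopping rule whose expected profit is the same under every dependence structure. We then construct an occupancy process on which no rule earns more. Both results hold in the high and the general SNR regime. The break-even ratio of sensing cost to leasing cost rises from $E[\alpha]$ to exactly $1-1/E[(1-\alpha)^{-1}]$, which for uniform yield is a rise from $1/2$ to $1$. With uniform yield and high SNR, the profit improves by a factor that is unbounded over the costs, and each user's expected payoff improves by the same factor.

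**Index Terms:** Cognitive radio, sequential sensing, spectrum leasing, random yield, robust optimal stopping.

## 1 Introduction

A cognitive virtual operator has two sources of bandwidth. It can lease from a spectrum owner at unit cost $C_l$, or it can sense a licensed band at a lower unit cost $C_s$ and use whatever is idle. Duan, Huang and Shou [1] solved this trade-off for an operator that fixes its sensing amount $B_s$ in advance and obtains $\alpha B_s$. The distribution of the *yield* $\alpha$ does not depend on $B_s$. For uniform yield, they found that sensing pays only when $C_s<C_l/2$.

Channels are often sensed one after another, as [1] notes when motivating its linear cost. The operator could therefore watch the results and decide when to stop. However, the model gives only the yield distribution of each sensed amount. It does not say how early channels are related to later ones. One might expect that, under the worst dependence, early results are useless and a preset amount remains optimal.

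We show that this expectation is wrong, and we find the exact limit of the improvement. We keep the divisible bandwidth, error-free sensing and linear costs of [1], and we take the scanning order as fixed. The main results are the following.

- *Adaptive rules that need no correlation model.* For any yield distribution, a rule that stops on a monotone boundary in the plane of idle and busy bandwidth has the same expected profit under every dependence structure (Theorem 1).
- *An optimal rule and a matching example.* For *regular* yields, which include all Beta distributions, we find the best such rule. We construct an occupancy process on which no stopping rule does better, even if it is randomized and designed for that process (Theorems 2 and 3).
- *The exact sensing threshold.* For regular yields, a gain from sensing can be guaranteed if and only if $C_s/C_l<1-1/E[(1-\alpha)^{-1}]$. For uniform yield, sensing therefore pays whenever it is cheaper than leasing.
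- *The size of the gain.* Take uniform yield, high SNR and $C_l\ge 2C_s$, and let $C_s\to\infty$. The profit in [1] is $O(e^{-2C_s})$, while the best guarantee has order $\sqrt{C_s}\,e^{-C_s-\sqrt{2C_s}}$. Users gain by the same factor as the operator (Theorems 5 and 6).

Section 2 sets up the model and Section 3 solves it. Section 4 summarizes the solution and gives numerical examples. Section 5 measures the gains, and Section 6 lists open questions.

### 1.1 Related Work

The closest work is [1], whose analysis of leasing, pricing and demand we reuse. Li, Huang and Li [2] extended the setting to many time slots, and Yu, Cheung and Huang [3] to prospect-theoretic preferences. In these papers, the spectrum to be sensed in a slot is chosen before that slot's results are seen. Sequential sensing has been studied under specified probabilistic channel models (e.g., [4], [5]). Production with random yield has a similar literature, including costly inspection [6], [7].

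Kleer and van Leeuwaarden [8] study distributionally robust stopping for a seller who receives offers. They observe that arbitrary correlation typically removes the value of waiting in their problem. Our problem behaves differently because idle and busy bandwidth both accumulate. We know of no earlier solution of it.

Several of our tools are classical. Theorem 1 extends the duality between binomial and inverse binomial sampling to monotone boundaries. The flat part of our boundary is an ironing in the sense of Myerson [9]. The upper bound puts the problem in the monotone case of optimal stopping [10], using a piecewise deterministic Markov process [11]. Madan and Yor [12] and Hobson [13] construct martingales with prescribed marginals, and our example in the high cost regime is in that spirit. In the low cost regime, the example must instead make the drift of a nonlinear profit change sign on a prescribed boundary.

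## 2 Network Model

### 2.1 Background on Sequential Sensing

Let $A(t)$ be the idle bandwidth among the first $t$ units scanned, and let $Z(t)=t-A(t)$ be the busy bandwidth. An *occupancy process* is a random function $A$ on $[0,\infty)$ such that $A(0)=0$ and both $A$ and $Z$ are nondecreasing. A slope strictly between 0 and 1 represents finely interleaved idle and busy channels.

The process is *consistent* if $A(t)$ has the distribution of $\alpha t$ for every $t$. This is the only property of the occupancy that the analysis in [1] uses. Consistent processes can be very different from each other.

- In the *ray process* $A(t)=\alpha t$, an arbitrarily short scan reveals the whole band.
- If the idle set is the set on which a Brownian motion is positive, there are spectrum holes at every scale. By Lévy's arcsine law, this process is consistent with a $\mathrm{Beta}(1/2,1/2)$ yield.

### 2.2 Notations and Assumptions

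We assume $0<C_s<C_l$ throughout.

**Table 1: Key Notations**

| Symbol | Meaning |
|---|---|
| $g_i$, $G=\sum_i g_i$ | User $i$'s wireless characteristic, and the aggregate |
| $y$, $z$ | Idle and busy bandwidth found so far |
| $Y=\alpha/(1-\alpha)$ | Idle-to-busy ratio |
| $F$, $f$ | Distribution function and density of $X=\ln Y$ |
| $D(B)$ | Best revenue from a supply $B$ |
| $\Pi(c)=\max_{B\ge0}[D(B)-cB]$ | Profit from a certain supply at unit cost $c$ |

Define
$$\kappa=1-\frac{1}{E[(1-\alpha)^{-1}]}=\frac{E[Y]}{1+E[Y]},$$
with $\kappa=1$ if $E[Y]=\infty$. By Jensen's inequality, $\kappa>E[\alpha]$ unless $\alpha$ is constant. Note that
$$C_s<\kappa C_l\iff (C_l-C_s)E[Y]>C_s. \tag{1}$$

We call the yield *regular* if $X$ has a positive, continuously differentiable density on $\mathbb R$ and the ratio $M=F/f$ is nondecreasing and convex. The uniform yield of [1] is regular, since it has $M(x)=1+e^x$.

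### 2.3 A Stackelberg Game with Stopping

In Stage I, the operator scans up to a point $\tau$ and pays $C_s\tau$. A *sensing rule* $\tau$ is any finite stopping time for the right-continuous filtration generated by the observed path and an independent random seed. The *one-shot* rules $\tau\equiv B_s$ are those of [1].

The other stages are unchanged. The operator leases $B_l$ in Stage II and posts a unit price $\pi$ in Stage III. In Stage IV, user $i$ buys the bandwidth $w$ that maximizes its rate minus $\pi w$. The rate is $w\ln(1+g_i/w)$ in the general SNR regime and $w\ln(g_i/w)$ in the high SNR regime. Results hold in both regimes unless one is named.

We seek the largest expected profit that a single sensing rule guarantees over all consistent processes.

## 3 Backward Induction of the Four-Stage Game

### 3.1 Demand, Pricing and Leasing in Stages IV to II

After finding idle bandwidth $y$, the operator earns
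$$\phi(y)=\max_{B_l\ge0}\,[D(y+B_l)-C_lB_l]$$
in the remaining stages. Put $v(y)=\phi(y)-C_sy$. The expected profit of a rule $\tau$ on a process $A$ is
$$R(\tau,A)=E\big[v(A(\tau))-C_sZ(\tau)\big].$$
Without sensing, the profit is $v(0)=\Pi(C_l)$. The definition of $\phi$ also gives
$$\max_{y\ge0}\,[\phi(y)-cy]=\Pi(c)\qquad(0<c\le C_l). \tag{2}$$

**Lemma 1.** *Define $y_l<y^*$ by $D'(y_l)=C_l$ and $D'(y^*)=C_s$. The function $v$ is concave and continuously differentiable, with $v'=\min(C_l,D')-C_s$. This derivative equals $C_l-C_s$ on $[0,y_l]$, is positive below $y^*$, and is negative above $y^*$. On $(0,y^*)$, $\ln v'(y)$ is a concave function of $\ln y$.*

Appendix A contains the proof. At high SNR, $D'(y)=(\ln(G/y)-2)^+$, $\Pi(c)=Ge^{-2-c}$ and $y^*=Ge^{-2-C_s}$.

### 3.2 Monotone Sensing Rules in Stage I

Let $S\subseteq[0,\infty)^2$ be closed, have bounded complement, and be closed under increasing either coordinate. The *monotone rule* $\tau_S$ stops when $(A(t),Z(t))$ first enters $S$. One-shot rules are the special case $S=\{y+z\ge B_s\}$.

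**Theorem 1.** *For any yield distribution and any monotone rule, the distributions of $A(\tau_S)$ and of $Z(\tau_S)$ are the same for all consistent processes. Hence so is $R(\tau_S,A)$.*

*Proof.* Let $z_S(y)=\min\{z:(y,z)\in S\}$. We claim that on every path,
$$A(\tau_S)>y\iff A\big(y+z_S(y)\big)>y. \tag{3}$$
Let $t_y=\sup\{t:A(t)\le y\}$. If $t_y=\infty$, both sides are false. Otherwise $A(t_y)=y$, and $A(t)>y$ exactly when $t>t_y$. The path lies in $S$ exactly at the times $t\ge\tau_S$. Therefore
$$\tau_S>t_y\iff(y,t_y-y)\notin S\iff y+z_S(y)>t_y,$$
which proves (3).

The right side of (3) involves $A$ at one deterministic point, so consistency determines its probability. Exchanging the coordinates gives the statement for $Z(\tau_S)$. The profit is a function of $A(\tau_S)$ plus a function of $Z(\tau_S)$, so its mean is determined too. ∎

A monotone rule can thus be evaluated on the ray process. For example, the *rectangular rule* stops when $y\ge y_0$ or $z\ge z_0$. By (3), its profit is
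$$\Pi(C_l)+\int_0^{y_0}v'(y)\,P(z_0Y>y)\,dy-C_s\int_0^{z_0}P(zY<y_0)\,dz. \tag{4}$$

### 3.3 Optimal Sensing Strategy in Stage I

Let the yield be regular. There are two cost regimes.

*High sensing cost regime* ($C_s\ge\kappa C_l$). Set $\tau^*=0$ and $R^*=\Pi(C_l)$.

*Low sensing cost regime* ($C_s<\kappa C_l$). Choose $\bar u,\bar z>0$ with
$$\bar u\,v'(\bar z\bar u)=C_s,\qquad E\big[\,Yv'(\bar zY)\mid Y\le\bar u\,\big]=C_s, \tag{5}$$
and put $\bar y=\bar z\bar u$. The rule $\tau^*$ stops as soon as one of the following holds.

1. The busy bandwidth $z$ has reached $\bar z$.
2. The idle bandwidth $y$ has reached $\bar y$, and $\dfrac{y}{y+z}\,\phi'(y)\le C_s$.

Condition 1 is a budget for wasted sensing. Condition 2 uses the observed idle fraction to estimate the value of continuing, but only after enough idle bandwidth has been found. Define
$$R^*=E\big[v(\bar zY)-C_s\bar z;\ Y\le\bar u\big]+E\big[\Pi(C_s/\alpha);\ Y>\bar u\big]. \tag{6}$$

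**Theorem 2.** *Let the yield be regular. In the low sensing cost regime, (5) has a solution, and any solution may be used. In both cost regimes:*

*(a) $R(\tau^*,A)=R^*$ for every consistent process $A$.*

*(b) There is a consistent process $A^*$ such that $R(\tau,A^*)\le R^*$ for every sensing rule $\tau$.*

*Consequently,*
$$\max_\tau\inf_A R(\tau,A)=\min_A\sup_\tau R(\tau,A)=R^*.$$

Appendix B proves existence and part (a), and Appendix C proves part (b).

The idea behind $A^*$ is as follows. On a ray with ratio $Y$, one more unit of busy bandwidth costs $C_s$ and comes with idle bandwidth of net value $Yv'(zY)$. An operator who trusted the ray process would abandon poor rays at once. The process $A^*$ prevents this by giving poor paths occasional spectrum holes, while slowing them between holes to preserve consistency. We tune the holes so that, at busy level $\bar z$, every path with ratio below $\bar u$ has expected marginal gain exactly $C_s$.

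## 4 Equilibrium Summary and Numerical Results

Let $R_{\rm one}=\max_{B_s\ge0}\big(E[\phi(\alpha B_s)]-C_sB_s\big)$ be the equilibrium profit of [1]. This objective is concave with slope $C_lE[\alpha]-C_s$ at zero. One-shot sensing therefore pays exactly when $C_s<E[\alpha]C_l$.

**Observation 1.** *For any yield distribution, if $C_s<\kappa C_l$, some rectangular rule earns more than $\Pi(C_l)$ on every consistent process. For regular yields, no rule guarantees a gain when $C_s\ge\kappa C_l$.*

To see the first statement, take $y_0=y_l$ in (4). The gain divided by $z_0$ is at least
$$(C_l-C_s)\int_0^{y_l/z_0}P(Y>u)\,du-C_s,$$
which is positive for small $z_0$ by (1). The second statement is Theorem 2(b).

**Table 2: Break-Even Values of $C_s/C_l$** (the Beta rows use Theorem 3)

| Yield | One-shot sensing | Sequential sensing, worst case |
|---|---|---|
| Uniform | $1/2$ | $1$ |
| $\mathrm{Beta}(a,b)$, $b\le1$ | $a/(a+b)$ | $1$ |
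| $\mathrm{Beta}(a,b)$, $b>1$ | $a/(a+b)$ | $a/(a+b-1)$ |

**Observation 2.** *For regular yields, $\bar y$ and $\bar z$ can be taken linear in $G$. The distribution of the price then depends neither on $G$ nor on the consistent process.*

Indeed, $v'$ and the optimal price depend on $y$ only through $y/G$, and Theorem 1 applies. The scaling structure found in [1] thus survives.

For numerical examples, take uniform yield and high SNR, and write $\Delta=C_l-C_s$. Then $P(Y>u)=1/(1+u)$, and for $y\le y^*$,
$$v'(y)=\min\{\Delta,\ln(y^*/y)\}=\int_0^\Delta \mathbf 1\{y<y^*e^{-s}\}\,ds.$$
By (4), the rectangular rule with $y_0=y^*$ and $z_0=\delta y^*$ earns $R_\delta$, where
$$\frac{R_\delta}{y^*}=e^{-\Delta}+\delta\int_0^\Delta\ln\Big(1+\frac{e^{-s}}{\delta}\Big)ds-C_s\ln(1+\delta). \tag{7}$$
Theorems 1 and 2 give $R^*\ge R_\delta$. The integrand is convex, so the integral is at least $\Delta\ln(1+e^{-\Delta/2}/\delta)$. This gives Table 3, whose first and last rows use the costs of an example in [1].

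**Table 3: Profit as a Multiple of the No-Sensing Profit, $C_l=2$**

| $C_s$ | $R_{\rm one}$ | $\delta$ | Guaranteed by the rectangular rule |
|---|---|---|---|
| 0.8 | $\approx1.34$ | $1/4$ | $\ge1.56$ |
| 1.0 | $1$ | $1/8$ | $\ge1.28$ |
| 1.2 | $1$ | $1/16$ | $\ge1.11$ |

### 4.1 Robustness of the Results

**Theorem 3.** *Every $\mathrm{Beta}(a,b)$ yield with $a,b>0$ is regular. It has $\kappa=a/(a+b-1)$ if $b>1$, and $\kappa=1$ otherwise.*

The proof is in Appendix D.

Theorem 2 does need some assumption on the yield. Suppose $\alpha$ takes just two values $\alpha_1<\alpha_2$ in $(0,1)$. Continuity forces $A(t)/t$ to be constant, so the ray process is the only consistent one. Sensing then pays whenever $C_s<\alpha_2C_l$, and $\alpha_2>\kappa$.

The upper bound does not rely on fractional occupancy. Divide the band into channels of width $\varepsilon$, and let $\lfloor A^*(n\varepsilon)/\varepsilon\rfloor$ of the first $n$ be idle. Each channel is then wholly idle or wholly busy, and this count is distributed as $\lfloor n\alpha\rfloor$. A rule for these channels can be run on $A^*$, where it finds at least as much idle bandwidth at the same cost. It therefore earns at most $R^*$.

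## 5 The Impact of Sequential Sensing

**Theorem 4.** *For regular yields, $R^*>R_{\rm one}$ throughout the low sensing cost regime.*

*Proof.* Theorem 2(b) gives $R_{\rm one}\le R^*$. By the construction in Appendix C, almost surely $A^*$ is either a ray with ratio $Y>\bar u$, or satisfies $A^*(t)\le\bar uZ^*(t)$ for all $t$. In the first case, the operator learns the ray immediately.

Suppose a one-shot amount $B_s$ earned $R^*$. It would have to be an optimal stopping point on almost every such ray, since otherwise changing the rule on those rays would earn more than $R^*$. Thus $B_s>0$, and $\alpha\phi'(\alpha B_s)=C_s$ on an interval of values of $\alpha$. So $y\phi'(y)$ is a positive constant on an interval.

This is impossible. Where it is positive, $y\phi'(y)$ equals either $C_ly$ or $y\,k(\ln(G/y))$, with $k$ as in Appendix A. Both expressions are analytic on $(0,\infty)$ and tend to 0 as $y\to0$. ∎

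**Theorem 5.** *Take uniform yield and high SNR. As $C_s\to\infty$, uniformly over $C_l\ge2C_s$,*
$$R^*=(1+o(1))\,G\sqrt{2C_s}\;e^{-3-C_s-\sqrt{2C_s}},\qquad\text{whereas}\qquad R_{\rm one}\le Ge^{-2-2C_s}.$$
*In particular, $R^*/R_{\rm one}\to\infty$.*

*Proof.* Jensen's inequality and (2) give $R_{\rm one}\le\Pi(2C_s)$.

Write $\delta=e^{-L}$. For $0\le L\le\Delta$, (7) gives
$$R^*/y^*\ge e^{-L}\big(L^2/2-C_s\big). \tag{8}$$

For the upper bound, let $C_s\ge4$ and take $\delta=\bar z/y^*$. The function $yv'(y)$ increases on $[0,y^*/e]$ and, by Appendix B, decreases on $[\bar y,y^*]$. Hence $\bar y\ge y^*/e$ and $v'(\bar y)\le1$. By (5), $\bar u\ge C_s$, and so $\delta\le1/C_s$.

Compare $\tau^*$ with the rectangular rule $(y^*,\bar z)$ on the ray process. They agree when $Y\le\bar u$. When $Y>\bar u$, the rectangular rule ends with at least as large a value of $v$, and with busy bandwidth at most $\bar z$. Therefore
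$$R^*\le R_\delta+\frac{C_s\bar z}{1+\bar u}\le R_\delta+\delta y^*.$$
Since $\ln(1+e^x)\le x^++e^{-|x|}$, the integral in (7) is at most $L^2/2+2$. Also $C_s\ln(1+\delta)\ge\delta(C_s-1/2)$. Thus, for this $L\ge0$,
$$R^*/y^*\le e^{-C_s}+e^{-L}\big(L^2/2-C_s+4\big). \tag{9}$$

For $K\ge0$, the maximum of $e^{-L}(L^2/2-K)$ over $L\ge0$ is $L_Ke^{-L_K}$, attained at $L_K=1+\sqrt{1+2K}$. For both $K=C_s$ and $K=C_s-4$, we have $L_K=1+\sqrt{2C_s}+o(1)$, which is eventually below $\Delta$. So (8) and (9) give $R^*/y^*=(1+o(1))\sqrt{2C_s}\,e^{-1-\sqrt{2C_s}}$. ∎

Even a completely idle band would give only $\Pi(C_s)=Ge^{-2-C_s}$. To first order in the exponent, stopping therefore recovers the whole loss caused by the primary users.

**Theorem 6.** *Take a regular yield and high SNR. On every consistent process, user $i$'s expected payoff is $(g_i/G)R^*$ under $\tau^*$, and $(g_i/G)R_{\rm one}$ under the optimal one-shot rule.*

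*Proof.* At high SNR, user $i$'s payoff equals its demand $g_ie^{-1-\pi}$. It is therefore the share $g_i/G$ of the bandwidth sold. Given idle bandwidth $y$, the bandwidth sold is
$$\min\{Ge^{-2},\max(y,y_l)\}=\phi(y)-y\phi'(y),$$
as one checks on each of the three ranges of $y$. The bandwidth sold minus the realized profit is thus $C_s(y+z)-y\phi'(y)=C_sz-yv'(y)$. It remains to show that this has mean zero.

By Theorem 1, we may use the ray process. Under $\tau^*$ in the low cost regime, the expression vanishes when $Y>\bar u$ (Appendix B). When $Y\le\bar u$, it equals $\bar z\,(C_s-Yv'(\bar zY))$, which has conditional mean zero by (5). Under the optimal one-shot rule, its mean is $B_s(C_s-E[\alpha\phi'(\alpha B_s)])$, which is zero by optimality of $B_s$. Without sensing, the expression is identically zero. ∎

## 6 Conclusions and Future Work

The yield distribution assumed in [1] is enough to evaluate every monotone stopping rule exactly. For regular yields and a fixed scanning order, one such rule attains the best possible guarantee. It improves strictly on one-shot sensing whenever any rule can guarantee a gain from sensing.

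Three questions remain open.

- *Irregular yields.* Theorem 1 and the first part of Observation 1 hold for all yields, but we do not know the minimax value in general.
- *Favorable dependence.* The value $R^*$ is a worst-case limit, and a particular known process may allow more. We have not determined the best case.
- *Other sensing technologies.* Our bound does not cover an operator that reorders the channels. Our model also excludes detection errors and costs of reporting intermediate results.

## Appendix A: Proof of Lemma 1

As shown in [1], total demand at price $\pi$ is $G/Q$. Here $\pi=\ln Q-1$ at high SNR, and $\pi=\ln(1+Q)-Q/(1+Q)$ at general SNR. Put $\eta=\ln(G/B)$ and $p=1/(1+e^{-\eta})$. The revenue from selling exactly $B$ has derivative $k(\eta)$ with respect to $B$, where
$$k(\eta)=\eta-2\quad\text{(high SNR)},\qquad k(\eta)=-\ln(1-p)-p-p^2\quad\text{(general SNR)}.$$
In the second case, $k(-\infty)=0$ and $k'(\eta)=p^2(2p-1)$. In both cases, $k$ is negative for $\eta\le0$ and increases strictly to infinity on $\eta>0$.

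The operator may leave bandwidth unsold, so $D'(B)=k(\eta)^+$. Hence $D$ is concave and $\phi'=\min(C_l,D')$. This proves all claims but the last.

The function $k'$ is log-concave on $\eta>0$. It is either constant or equal to $p^2\tanh(\eta/2)$, a product of log-concave functions. Let $k(\eta^*)=C_s$, so that $\eta^*>0$. For $\eta>\eta^*$,
$$\frac{k(\eta)-C_s}{k'(\eta)}=\int_0^{\eta-\eta^*}\frac{k'(\eta-t)}{k'(\eta)}\,dt.$$
Both the integrand and the upper limit are nondecreasing in $\eta$. Thus $k-C_s$ is log-concave on $\eta>\eta^*$. Taking its minimum with the constant $C_l-C_s$ preserves log-concavity. ∎

## Appendix B: Proof of Theorem 2(a)

Let $V(y)=v(\min(y,y^*))$. This function is bounded, nondecreasing, concave and continuously differentiable, and $V\ge v$. For $z\ge0$, define
$$\gamma_z(x)=e^xV'(ze^x),\qquad m_z(x)=E[\gamma_z(X)\mid X\le x].$$
Then $\gamma_z$ is nonincreasing in $z$, and
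$$m_z'=(\gamma_z-m_z)/M. \tag{10}$$

Part (a) is trivial in the high cost regime, so assume $C_s<\kappa C_l$. With $\bar x=\ln\bar u$, system (5) says that $\gamma_{\bar z}(\bar x)=m_{\bar z}(\bar x)=C_s$.

### B.1 Existence of the thresholds

For $z>0$, let $\Lambda(z)=\sup_xm_z(x)$. The function $\gamma_z$ vanishes for $e^x\ge y^*/z$, and $V'$ is uniformly continuous. Hence $z\mapsto\gamma_z$ is continuous in the supremum norm on $z>0$, and $\Lambda$ is continuous. Also $\Lambda(z)\le C_ly^*/z\to0$ as $z\to\infty$.

For fixed $u$ and $z\le y_l/u$, we have $m_z(\ln u)=(C_l-C_s)E[Y\mid Y\le u]$. By (1), this exceeds $C_s$ when $u$ is large. So $\Lambda(\bar z)=C_s$ for some $\bar z>0$.

The function $m_{\bar z}$ tends to 0 at $-\infty$ and decreases beyond $\ln(y^*/\bar z)$. It therefore attains its supremum at some $\bar x$. By (10), $\gamma_{\bar z}(\bar x)=m_{\bar z}(\bar x)=C_s$.

### B.2 Monotonicity of the rule

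Take any solution of (5), and write $\gamma=\gamma_{\bar z}$ and $m=m_{\bar z}$. Put $x^*=\ln(y^*/\bar z)$. Since $\gamma(\bar x)>0$, we have $\bar x<x^*$.

By Lemma 1, $\ln\gamma$ is concave on $(-\infty,x^*)$. Its right derivative $\beta$ is nonincreasing and equals 1 near $-\infty$. Integration by parts gives
$$J(x):=F(x)\big(\gamma(x)-m(x)\big)=\int_{-\infty}^x\beta\gamma F. \tag{11}$$
So $J$ first increases strictly from 0 and is nonincreasing afterwards. Because $J(\bar x)=0$, we have $J\ge0$ on $(-\infty,\bar x]$, and $\beta$ is negative somewhere below $\bar x$. It follows that $\gamma$ decreases strictly on $[\bar x,x^*]$. Equivalently, $yv'(y)$ decreases strictly on $[\bar y,y^*]$.

The stopping set of $\tau^*$ is
$$\{z\ge\bar z\}\cup\{y\ge\bar y,\ C_sz\ge yv'(y)\}.$$
It is closed and contains every point with $y\ge y^*$. By the preceding paragraph, it is closed under increasing either coordinate. Hence $\tau^*$ is a monotone rule.

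### B.3 Profit of the rule

By Theorem 1, it suffices to evaluate $\tau^*$ on the rays $y=Yz$.

If $Y\le\bar u$, the rule stops at $z=\bar z$ and earns $v(\bar zY)-C_s\bar z$.

If $Y>\bar u$, then $Yv'(\bar y)>C_s$. Condition 2 first holds at the point $y_Y\in(\bar y,y^*)$ where $Yv'(y_Y)=C_s$. The busy bandwidth there is $y_Yv'(y_Y)/C_s<\bar z$, so this is where the rule stops. The point $y_Y$ maximizes the concave function $v(y)-C_sy/Y=\phi(y)-C_sy/\alpha$. Since $C_s/\alpha=\phi'(y_Y)\le C_l$, the profit is $\Pi(C_s/\alpha)$ by (2).

Taking expectations gives (6). ∎

## Appendix C: Proof of Theorem 2(b)

In the low cost regime, keep $\bar z,\bar x,\gamma,m,\beta$ and $J$ from Appendix B.2, so that $m(\bar x)=C_s$.

In the high cost regime, set $\bar z=0$, $\bar x=\infty$, $\gamma=\gamma_0=(C_l-C_s)e^x$ and $m=m_0$. Then (11) holds with $\beta\equiv1$, and $m(\bar x)=(C_l-C_s)E[Y]\le C_s$ by (1).

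In both regimes, define
$$r=\frac m\gamma,\qquad q=\frac{1-r}{M}\qquad\text{on }(-\infty,\bar x),$$
and put $r=1$ and $q=0$ on $[\bar x,\infty)$. Since $J\ge0$ below $\bar x$, we have $0<r\le1$ and $q\ge0$. Both functions are locally Lipschitz on $\mathbb R$. At a finite $\bar x$, this uses $J(\bar x)=0$.

### C.1 The rate of spectrum holes

**Lemma 2.** *The function $q$ is nonincreasing, satisfies $q\le1$, and tends to 0 at $+\infty$. For every $x<\bar x$,*
$$\gamma(x)r(x)+\int_x^\infty\gamma q=m(\bar x). \tag{12}$$

*Proof.* Below $\bar x$, we have $\gamma r=m$, and $\gamma q=m'$ by (10). This gives (12).

Let $I=\gamma FM$, so that $q=J/I$ below $\bar x$. Since $M$ is nondecreasing, $I(-\infty)=0$. Using $fM=F$, we have almost everywhere
$$I'=\gamma F\,(1+M'+\beta M),\qquad J'=\beta\gamma F.$$

On the initial half-line where $\beta>0$, we have $I'>0$ and $J'=\theta I'$, where
$$\frac1\theta=M+\frac{1+M'}{\beta}.$$
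By regularity, $M$ and $M'$ are nonnegative and nondecreasing. Also $\beta\le1$ is nonincreasing. Hence $\theta$ is nonincreasing and at most 1. Now
$$q(x)=\frac1{I(x)}\int_{-\infty}^x\theta\,dI$$
is an average of earlier values of $\theta$, so $\theta(x)\le q(x)\le1$. Therefore $q'=(\theta-q)I'/I\le0$.

Where $\beta\le0$, differentiating $q=J/I$ gives $Mq'=\beta r-q(1+M')\le0$. So $q$ is nonincreasing everywhere, and $q\le1$.

The limit at $+\infty$ is clear if $\bar x$ is finite. Otherwise $\gamma\to\infty$ while the integral in (12) is finite, which forces $q\to0$. ∎

### C.2 Construction of the occupancy process

By Lemma 2, there is a random *mark* $\xi\in[-\infty,\bar x)$ with $P(\xi>x)=q(x)$ for all real $x$. Define a Markov process $W_s$ as follows.

- At each point of a unit-rate Poisson process, draw an independent mark and replace $W$ by $\max(W,\xi)$.
- Between these points, let $dW/ds=-(1-r(W))=-q(W)M(W)$.

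The vector field is bounded and locally Lipschitz. Its flow therefore exists for all time and preserves order. States in $[\bar x,\infty)$ never move, and the set $(-\infty,\bar x)$ is never left.

We claim that $F$ is a stationary distribution. Let $W_0$ have distribution $F$, and fix $x$ and $s>0$. Let $\psi$ solve $\psi'=q(\psi)M(\psi)$ with $\psi(0)=x$. Because the flow preserves order, $W_s\le x$ holds exactly when $W_0\le\psi(s)$ and each mark drawn at a time $s-t\in(0,s]$ is at most $\psi(t)$. Thus
$$P(W_s\le x)=F(\psi(s))\exp\Big(-\int_0^sq(\psi(t))\,dt\Big).$$
Since $\frac{d}{dt}\ln F(\psi)=\psi'/M(\psi)=q(\psi)$, the right side equals $F(x)$. This proves the claim.

Take a right-continuous stationary version $(W_s)_{s\in\mathbb R}$, and define
$$N(z)=z\exp(W_{\ln z})\quad(z>0),\qquad N(0)=0.$$
This will be the idle bandwidth found by the time the busy bandwidth passes $z$. Between jumps, $N'=e^Wr(W)>0$, and all jumps are upward. So $N$ is nondecreasing. Moreover, $N(z)$ is distributed as $zY$, and hence $N(0+)=0$ almost surely.

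Put $T(z)=z+N(z)$, and define
$$Z^*(t)=\min\{z\ge0:T(z)\ge t\},\qquad A^*(t)=t-Z^*(t).$$
Since $T(z')-T(z)\ge z'-z$ for $z'\ge z$, the function $Z^*$ is nondecreasing and 1-Lipschitz. So $A^*$ is an occupancy process, in which each jump of $N$ is a spectrum hole. It is consistent, because for $z>0$,
$$P(Z^*(t)\le z)=P(T(z)\ge t)=P\big(z(1+Y)\ge t\big)=P\big((1-\alpha)t\le z\big).$$

We always have $A^*(t)\le N(Z^*(t))$. On the event $\{W\ge\bar x\}$, the process is a ray. On its complement, $A^*(t)\le e^{\bar x}Z^*(t)$ for all $t>0$.

### C.3 No sensing rule earns more than $R^*$

Let $\tau$ be any sensing rule, and put $\zeta=Z^*(\tau)$. Let $(\mathcal G_z)$ be the right-continuous filtration generated by $N$ and the rule's seed.

We have $\{\zeta\le z\}=\{\tau\le T(z)\}$. For every $z'>z$, the path of $N$ on $[0,z']$ determines $A^*$ on $[0,T(z')]$, and $T(z')>T(z)$. Hence $\zeta$ is a $(\mathcal G_z)$-stopping time. Since $v\le V$ and $V$ is nondecreasing,
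$$R(\tau,A^*)\le E\big[V(N(\zeta))-C_s\zeta\big]. \tag{13}$$

We next compute the drift of $V(N(z))$ when $W_{\ln z}=x$. The continuous motion contributes $\gamma_z(x)r(x)$. Marks arrive at rate $1/z$ per unit of $z$, and each gives an expected increase of
$$E\big[V(ze^\xi)-V(ze^x);\ \xi>x\big]=z\int_x^\infty\gamma_zq.$$
The drift is therefore
$$\Gamma(x,z)=\gamma_z(x)r(x)+\int_x^\infty\gamma_zq\ \ge0.$$

By the compensation formula for a marked Poisson process,
$$V(N(z))-V(N(\epsilon))-\int_\epsilon^z\Gamma(W_{\ln t},t)\,dt,\qquad z\ge\epsilon,$$
is a martingale for each $\epsilon>0$. As $V$ is bounded and $\Gamma\ge0$, monotone convergence gives $E\int_0^\infty\Gamma(W_{\ln t},t)\,dt<\infty$. We may thus let $\epsilon\to0$ and obtain a uniformly integrable martingale. Optional stopping gives, for every finite stopping time $\zeta$,
$$E\big[V(N(\zeta))-C_s\zeta\big]=\Pi(C_l)+E\int_0^\zeta\big(\Gamma(W_{\ln z},z)-C_s\big)\,dz. \tag{14}$$
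Both sides are $-\infty$ if $E[\zeta]=\infty$.

The function $\Gamma(x,z)$ is nonincreasing in $z$. By (12), $\Gamma(x,\bar z)=m(\bar x)$ for every $x<\bar x$.

*High cost regime.* Here $\Gamma(x,z)\le\Gamma(x,0)=m(\bar x)\le C_s$ for all $x$ and $z$. By (13) and (14), $R(\tau,A^*)\le\Pi(C_l)=R^*$.

*Low cost regime.* Define $\zeta^*$ separately on two events.

- On $\{W<\bar x\}$, put $\zeta^*=\bar z$. Whatever $W$ does, the integrand in (14) is nonnegative before $\bar z$ and nonpositive after it.
- On $\{W>\bar x\}$, $W$ is a constant $\ln Y$, and the integrand is $YV'(zY)-C_s$. It is nonnegative before $y_Y/Y$ and nonpositive after it. Put $\zeta^*=y_Y/Y$.

The variable $\zeta^*$ is $\mathcal G_0$-measurable, so it is a stopping time. It maximizes the integral in (14) on almost every path. Hence
$$R(\tau,A^*)\le E\big[V(N(\zeta^*))-C_s\zeta^*\big].$$
In both cases $N(\zeta^*)<y^*$, so $V$ may be replaced by $v$. Finally, $N(\bar z)/\bar z$ is distributed as $Y$. By Appendix B.3, the right side is exactly (6). ∎

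## Appendix D: Proof of Theorem 3

Let $c=a+b$ and $\sigma=e^x/(1+e^x)$. The density of $X$ is proportional to $e^{ax}(1+e^x)^{-c}$, so $\ell:=f'/f=a-c\sigma$. Also
$$M(x)=\int_0^\infty\frac{f(x-t)}{f(x)}\,dt=\int_0^\infty e^{-at}\big(1-\sigma(1-e^{-t})\big)^{-c}\,dt=:\Psi(\sigma).$$
The function $\Psi$ is a power series with positive coefficients, convergent for $|\sigma|<1$. Hence $M'=\sigma(1-\sigma)\Psi'>0$. Moreover,
$$M''=\sigma(1-\sigma)\big[(1-2\sigma)\Psi'+\sigma(1-\sigma)\Psi''\big]$$
is positive for $x\le0$.

Differentiating $M'=1-\ell M$ gives
$$M''=c\sigma(1-\sigma)M-\ell M',\qquad M'''=c\sigma(1-\sigma)\big[(1-2\sigma)M+2M'\big]-\ell M''.$$
Suppose $M''$ has a first zero. At that point $M'''\le0$ and $\ell M'=c\sigma(1-\sigma)M$. Since $\ell<c(1-\sigma)$ and $M'>0$, the latter gives $M'>\sigma M$. Then $M'''>c\sigma(1-\sigma)M>0$, a contradiction. So $M''>0$ everywhere, and the yield is regular.

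Finally, $E[Y]=a/(b-1)$ for $b>1$, and $E[Y]=\infty$ for $b\le1$. This gives the stated values of $\kappa$. ∎

## References

[1] L. Duan, J. Huang, and B. Shou, "Investment and pricing with spectrum uncertainty: A cognitive operator's perspective," *IEEE Trans. Mobile Computing*, 2011. arXiv:0912.3089.

[2] S. Li, J. Huang, and S.-Y. R. Li, "Dynamic profit maximization of cognitive mobile virtual network operator," *IEEE Trans. Mobile Computing*, 2014. arXiv:1212.3979.

[3] J. Yu, M. H. Cheung, and J. Huang, "Spectrum investment under uncertainty: A behavioral economics perspective," *IEEE J. Selected Areas in Communications*, 2016. arXiv:1608.08042.

[4] T. Shu and M. Krunz, "Throughput-efficient sequential channel sensing and probing in cognitive radio networks under sensing errors," in *Proc. ACM MobiCom*, 2009.

[5] L. Ferrari, Q. Zhao, and A. Scaglione, "Utility maximizing sequential sensing over a finite horizon," arXiv:1705.05960, 2017.

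[6] C. A. Yano and H. L. Lee, "Lot sizing with random yields: A review," *Operations Research*, vol. 43, no. 2, 1995.

[7] A. Grosfeld-Nir, Y. Gerchak, and Q.-M. He, "Manufacturing to order with random yield and costly inspection," *Operations Research*, vol. 48, no. 5, 2000.

[8] P. Kleer and J. van Leeuwaarden, "Optimal stopping theory for a distributionally robust seller," arXiv:2206.02477, 2022.

[9] R. B. Myerson, "Optimal auction design," *Mathematics of Operations Research*, vol. 6, no. 1, 1981.

[10] Y. S. Chow, H. Robbins, and D. Siegmund, *Great Expectations: The Theory of Optimal Stopping*. Houghton Mifflin, 1971.

[11] M. H. A. Davis, "Piecewise-deterministic Markov processes: A general class of non-diffusion stochastic models," *J. Royal Statistical Society B*, vol. 46, no. 3, 1984.

[12] D. B. Madan and M. Yor, "Making Markov martingales meet marginals: With explicit constructions," *Bernoulli*, vol. 8, no. 4, 2002.

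[13] D. Hobson, "Mimicking martingales," *Annals of Applied Probability*, 2016. arXiv:1505.03709.
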